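# When Is Pure Sliding-Window Attention a Low-Pass Filter? A Centroid Criterion and the Cutoff Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is widely described as a low-pass filter, and this is the usual explanation of oversmoothing in deep Vision Transformers (ViTs). The theory behind the description shows that, at a fixed resolution, all tokens eventually become equal. It gives no cutoff frequency and cannot tell one attention score from another. In this paper, we analyze the nonlinear filter computed by $L$ layers of pure sliding-window attention (one head, identity values, bounded Lipschitz scores), uniformly over all bounded inputs and all resolutions. Call a score **balanced** if the centroid of its attention on a constant image does not depend on the token filling the image. When the layers share one score, we prove a **dichotomy**: the largest possible contrast between adjacent output tokens is $\Theta(L^{-1/2})$ if the score is balanced, and stays above a positive constant otherwise. Balanced scores give a **cutoff frequency of order $L^{-1/2}$** even when they change with the layer. For dot-product scores with additive position biases, the root-mean-square output above frequency $\kappa$ is at most $Ce^{-c\kappa\sqrt L}$, and this exponential form is optimal. In contrast, rotary position embeddings are unbalanced for almost all query and key weights. Finally, blocks with additive biases, several heads, skip connections and feed-forward networks have contrast $O(L^{-1/2}+\sqrt\varepsilon)$, provided that their gain is at most $1+\varepsilon$, attention carries a fixed share of that gain, and tokens stay bounded.

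## 1 Introduction

Transformers (Vaswani et al., 2017) are a standard backbone in computer vision (Dosovitskiy et al., 2021). For large images and long texts, attention is often restricted to a window that slides with the query (Beltagy et al., 2020; Hassani et al., 2023). Position then enters the score through an additive bias (Liu et al., 2021; Press et al., 2022) or a Rotary Position Embedding (RoPE) (Su et al., 2024).

Deep stacks of attention tend to make tokens alike. Wang et al. (2022) explained this in the Fourier domain: powers of a softmax matrix retain only the Direct-Current (DC) component of a signal, however the logits are computed. For masked attention, Wu et al. (2024) bounded the non-DC part by $C(1-\epsilon^r)^{L/r}$, where $r$ is the radius of the mask graph and $\epsilon$ is a lower bound on the unmasked attention weights. With a fixed window, this bound needs a depth exponential in the side of the image. Both results also merge all nonzero frequencies into one band. The basic questions about a filter therefore remain. Which frequencies survive $L$ layers? How strongly are the others suppressed? Does the score matter?

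In this paper, we answer these questions for pure sliding-window attention with bounded Lipschitz scores. We keep the dependence of attention on the tokens, and we assume neither small nor random weights. The score does matter, and it matters through one quantity: the mean offset to which a query attends when the image is constant. If this centroid is the same for every constant image, attention behaves like diffusion. If it is not, repeating the layer keeps some edge sharp forever, like a shock in a fluid.

We make the following contributions.

- For pure attention with a shared score, we give a necessary and sufficient condition for low-pass filtering uniformly in the resolution (Theorem 1). The worst-case contrast is either $\Theta(L^{-1/2})$ or $\Theta(1)$.
- For balanced scores that vary with the layer, we locate the pass band and the stop band (Theorem 2). For dot-product scores with additive biases, we prove an exponential roll-off of optimal form (Theorem 3).
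- We extend the contrast bound to multi-head blocks with additive biases, bounded tokens and gain near one (Theorem 4).
- We compare two ways to keep high frequencies. Shared RoPE weights almost always preserve some edge without amplification. With additive biases and bounded tokens, AttnScale and FeatScale of strength $\varepsilon$ sustain contrast of order $\sqrt\varepsilon$ and no more (Section 3).

## 2 When Does Deep Attention Remove High Frequencies?

### 2.1 Notation and Preliminaries

An image is a map $x:\mathbb Z^D\to\mathbb B$, where $\mathbb B$ is the closed unit ball of $\mathbb R^d$. An image of $n=N^D$ patches with circular padding is an $N$-periodic map, and $X\in\mathbb R^{n\times d}$ is its feature matrix. The window $\mathcal U\subset\mathbb Z^D$ is a finite set that contains $0$ and, for each axis $f$, one of the unit vectors $\pm e_f$. Square windows and causal windows both qualify.

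**Attention layers.** Layer $l$ has a score $S_l(x,y,u)$, a function of the query token, the key token and their offset. It computes

$$A_i^l(u)=\operatorname{softmax}_{u\in\mathcal U}S_l(x_i^l,x_{i+u}^l,u),\qquad x_i^{l+1}=\sum_{u\in\mathcal U}A_i^l(u)\,x_{i+u}^l. \tag{1}$$

Throughout, we assume that on $\mathbb B$

$$|S_l|\le\alpha,\qquad |S_l(x,y,u)-S_l(x',y',u)|\le\alpha\big(|x-x'|+|y-y'|\big). \tag{2}$$

The number $\alpha$ may be arbitrarily large. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\mathcal U$. They do not depend on $L$, $N$, $d$ or the input.

**Fourier analysis.** Let $\mathcal{HC}_\kappa[X]$ keep the Fourier modes $k\in(-\pi,\pi]^D$ of $X$ with $|k|_\infty\ge\kappa$. The choice $\kappa=2\pi/N$ gives the high-frequency component of Wang et al. (2022). Write $(\nabla_fx)_i=x_{i+e_f}-x_i$, and define the *contrast* $g(x)=\max_f\sup_i|(\nabla_fx)_i|$. Since $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, Parseval's identity gives

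$$n^{-1/2}\|\mathcal{HC}_\kappa[X]\|_F\le \frac{\pi\sqrt D}{2\kappa}\,g(x). \tag{3}$$

**Definition 1.** Let $\mathcal E_L$ be the supremum of $g(x^L)$ over all inputs $x^0$. The stack is a *low-pass filter* if $\mathcal E_L\to0$.

Equivalently, every finite linear filter with zero DC gain has a response to $x^L$ that tends to zero uniformly. Each output token depends on finitely many input tokens, so $\mathcal E_L$ is also the supremum over periodic images of all resolutions.

### 2.2 The Attention Centroid Decides

On the image whose tokens all equal $x$, layer $l$ has the attention profile and centroid

$$p_l(u\mid x)=\operatorname{softmax}_{u\in\mathcal U}S_l(x,x,u),\qquad b_l(x)=\sum_{u\in\mathcal U}u\,p_l(u\mid x).$$

**Definition 2.** The score $S_l$ is *balanced* if $b_l$ is constant on $\mathbb B$.

Every *additive* score $a(x,y)+B(u)$ is balanced. This includes dot-product, logistic and L2 attention with any relative position bias. The profile itself may also depend on content. For example, a penalty $-a(x)|u|^2$ on a symmetric window is balanced.

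**Theorem 1** (low-pass dichotomy). *Let all layers of (1) use the same score, satisfying (2).*

*(a) If the score is balanced, then $cL^{-1/2}\le\mathcal E_L\le CL^{-1/2}$ for all $L\ge1$.*

*(b) If it is not balanced, then $\inf_L\mathcal E_L>0$.*

A formal expansion suggests the reason. On a slowly varying image, one layer adds a transport term $b(x)\cdot\nabla x$, a diffusion term, and terms quadratic in $\nabla x$. A constant $b$ only translates the image. A nonconstant $b$ moves different tokens at different speeds, and they run into each other as in Burgers' equation. This expansion is not a proof, since the input may be arbitrarily rough and the quadratic terms may be large. Theorem 1 follows from the next result, which allows the weights to change with the layer.

**Theorem 2** (cutoff frequency). *Consider (1) with arbitrary scores $S_0,S_1,\dots$ satisfying (2).*

*(a) If every $S_l$ is balanced, then $cL^{-1/2}\le\mathcal E_L\le CL^{-1/2}$ for $L\ge1$. Moreover, there are shifts $a_L\in\mathbb Z^D$, independent of the input, such that*

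$$n^{-1/2}\|\mathcal{HC}_\kappa[X_L]\|_F\le\frac{C}{\kappa\sqrt L},\qquad \sup_i|x_i^L-x^0_{i+a_L}|\le C\sqrt L\,g(x^0).$$

*The first bound holds for every periodic input, and the second for every input.*

*(b) If the stack is a low-pass filter, then $\frac1L\sum_{l<L}\big(b_l(x)-b_l(x')\big)\to0$ for all $x,x'\in\mathbb B$.*

The proofs are in Appendices B.1 and B.2. A plane wave of frequency $\kappa$ has contrast at most $\kappa$. Thus a balanced stack passes waves with $\kappa\ll L^{-1/2}$ almost unchanged, up to a shift, and its output has almost no energy at $\kappa\gg L^{-1/2}$.

For the most common scores, we can also determine the shape of the roll-off.

**Theorem 3** (frequency response). *Consider (1) with scores $S_l(x,y,u)=x^TW_ly+B_l(u)$ satisfying (2). For every periodic input, every $L\ge1$ and every $\kappa\in(0,\pi]$,*

$$n^{-1/2}\|\mathcal{HC}_\kappa[X_L]\|_F\le C\exp(-c\kappa\sqrt L).$$

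*Already for $\mathcal U=\{-1,0,1\}$, $d=2$ and one fixed score, the right side cannot be replaced by a function of $\kappa\sqrt L$ that decays faster than every exponential.*

See Appendix B.3. Linear averaging has the faster roll-off $\exp(-c\kappa^2L)$. Attention loses it because low frequencies keep generating harmonics.

### 2.3 Other Components of the Block

**Do value matrices matter?** Suppose layer $l$ ends with a linear map $V_l$ of norm at most one, and let $T_l=V_{l-1}\cdots V_0$. Then $x^l=T_ly^l$, where $y$ follows (1) with the scores $S_l(T_l\cdot,T_l\cdot,u)$. This substitution preserves (2), balance and the dot-product form. The upper bounds on contrast and on $\mathcal{HC}_\kappa$ therefore continue to hold.

**Can heads, skip connections and FFNs move the cutoff?** Let $y_i^h$ be the attention average (1) of head $h$, and consider the block

$$x_i^{l+1}=F_l(x_i^l,y_i^1,\dots,y_i^H). \tag{4}$$

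We say that it has *gain at most $1+\varepsilon$* if some probability vector $(\lambda_{l,h})_{h=0}^H$ satisfies

$$|F_l(a_0,\dots,a_H)-F_l(a_0',\dots,a_H')|\le(1+\varepsilon)\sum_{h=0}^H\lambda_{l,h}|a_h-a_h'| \tag{5}$$

for all arguments in $\mathbb R^d$. For example, $\mathrm{FFN}(X+\mathrm{MSA}(X))$ has gain at most $\sigma_3(1+\sigma_1\sigma_2H)$. As in Wang et al. (2022), $\sigma_1$ and $\sigma_2$ bound the value and output matrices, and $\sigma_3$ is the Lipschitz constant of the Feed-Forward Network (FFN). Query and key weights do not enter the gain.

**Theorem 4** (cutoff of full blocks). *Let every head have an additive score satisfying (2). Let every block satisfy (5) with $\varepsilon\ge0$ and $\lambda_{l,0}\le\lambda<1$. If the tokens of layers $0,\dots,L$ lie in $\mathbb B$ and $L\ge1$, then*

$$g(x^L)\le C\big(L^{-1/2}+\sqrt\varepsilon\big),$$

*where $C$ depends only on $\alpha$, $\mathcal U$ and $\lambda$. For $\varepsilon\le1$, neither term can be improved in order.*

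The proof is in Appendix C. By (3), such a block needs an excess gain of order $\kappa^2$ to sustain a constant amount of energy above frequency $\kappa$ at all depths. Bounded query and key weights cannot substitute for this gain.

**What about normalization?** Projection onto $\mathbb B$ is 1-Lipschitz and can be part of $F_l$. Normalization to the unit sphere amplifies short tokens and is not covered. Indeed, the wave $x_j=e^{\mathrm i\kappa j_1}\in\mathbb C=\mathbb R^2$, with $\kappa$ small, keeps its contrast forever under uniform attention followed by that normalization.

### 2.4 Connections to Earlier Theory

Theorem 1(b) is consistent with the collapse theorems of Wang et al. (2022) and Wu et al. (2024). They fix the number of tokens and let the depth grow, and in that limit positivity of the weights is enough. Definition 1 asks for smoothing at a depth independent of the resolution. Proposition 6 below shows that positivity alone can leave an edge intact for exponentially many layers.

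The closest result on lattices is due to Chatterjee (2021). He derives the deterministic KPZ equation from scalar update rules that are monotone, symmetric and invariant under adding constants, starting from slowly varying data. Our tokens are vectors, our rule need not have any of these three properties, and smoothness must be produced from rough data. The example in Theorem 3 uses the same Cole–Hopf limit as his work.

Our proofs adapt several classical ideas. Shrinking a ball that contains the local image of a solution comes from the regularity theory of nonlinear elliptic systems (Caffarelli, 1982). Its martingale form goes back to work on harmonic maps (Kendall, 1990). Our random walk is the one behind attention rollout (Abnar & Zuidema, 2020). Regularity for driftless diffusions and walks is the subject of Krylov & Safonov (1980) and Kuo & Trudinger (1998). We replace that theory with a direct argument that freezes coefficients, in the spirit of Fournier & Printems (2010). The analytic norms in Appendix B.3 follow the idea of Foias & Temam (1989).

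## 3 RoPE & Rescaling: Two Ways to Keep High Frequencies

### 3.1 RoPE: Preserve Edges without Gain

The RoPE score is $S(x,y,u)=\langle W_Qx,R(u)W_Ky\rangle$. Here $R(u)$ rotates each coordinate plane by an angle linear in $u$. As is standard, we let the first plane turn by the angle $u_1$.

**Corollary 5.** *Let all layers of (1) share one RoPE score. For Lebesgue-almost every $(W_Q,W_K)$, the stack is not a low-pass filter. If $W_Q=W_K$ and $\mathcal U=-\mathcal U$, it is a low-pass filter.*

The first statement includes arbitrarily small weights. The effect can also be seen on a short row of patches.

**Proposition 6** (exponential lifetime of an edge). *Take a row of $N\ge4$ patches, with $N$ even, and the window $\{-1,0,1\}$ truncated at both ends. There are a RoPE score with $d=2$ and $\|W_Q\|_2\|W_K\|_2<8$, and an input in $\mathbb B$, with the following property. Under (1), every token of the left half stays at distance at least $1/\sqrt2$ from every token of the right half for $2^{N-2}$ layers.*

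### 3.2 AttnScale and FeatScale: Trade Gain for Bandwidth

Let $y_i$ be the attention output, and let a bar denote the mean over a periodic image. The two remedies of Wang et al. (2022) replace $y_i$ by

$$(1+\omega_l)y_i-\omega_l\bar x\quad\text{(AttnScale)},\qquad y_i+\operatorname{diag}(t_l)(y_i-\bar y)+\operatorname{diag}(s_l)\bar y\quad\text{(FeatScale)}.$$

**Corollary 7.** *Apply either remedy to (1), with additive scores satisfying (2) and $|\omega_l|,\|t_l\|_\infty\le\varepsilon\le1$. If the tokens stay in $\mathbb B$, or are projected back to it, then $g(x^L)\le C(L^{-1/2}+\sqrt\varepsilon)$. For either remedy, some such stack and periodic input have $g(x^L)\ge c\sqrt\varepsilon$ at all depths.*

Appendix D proves the results of this section.

### 3.3 Discussion

**How do the two mechanisms differ?** Rescaling amplifies a band of frequencies enough to offset diffusion. RoPE only forms convex combinations. It protects an edge by letting the tokens on each side look away from it.

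**What do the theorems leave out?** Theorem 1(b) concerns the sharpest edge of a worst-case input, and does not assert that edges carry a fixed share of the energy. For layer-dependent scores, Theorem 2 gives a sufficient condition and a necessary condition that do not coincide. Our constants grow quickly with $\alpha$ and the window, so the results are scaling laws and not numerical predictions for a 24-layer model. We do not treat the block windows of Swin.

## 4 Related Work

**Oversmoothing in Transformers.** Dong et al. (2021) studied rank collapse in pure global attention, and Park & Kim (2022) measured low-pass behavior in trained ViTs. Dovonon et al. (2024) showed that residual blocks with suitable value matrices need not oversmooth. Geshkovski et al. (2023) and Koubbi et al. (2026) study token clustering with shared and with random weights, respectively. These works do not derive a spatial cutoff frequency.

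**Locality and position.** Dawes et al. (2026) compute correlations under local attention after replacing the weights by a fixed mean profile. Ye (2026) studies RoPE dynamics on the sphere through the attention kernel at consensus, which corresponds to our profile $p_l(\cdot\mid x)$. That kernel is even in the offset, as in the balanced case of Corollary 5.

**Nonlinear filters.** Buades et al. (2006) related neighborhood filters to nonlinear diffusion equations. Discrete shocks are classical for monotone conservative schemes (Jennings, 1974). Attention is not conservative, so our proof of Theorem 1(b) does not construct a traveling wave.

## 5 Conclusion

We determined when a repeated layer of pure sliding-window attention with a bounded Lipschitz score is a low-pass filter at all resolutions. It is one exactly when its centroid on constant images does not depend on content, and its cutoff frequency is then of order $L^{-1/2}$. Additive position biases always meet this condition, while rotary embeddings almost never do. Open directions include an exact criterion for layer-dependent scores and the effect of normalization to the sphere.

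## A More Preliminaries

By (2), all attention weights and all entries of $p_l(\cdot\mid x)$ are at least $\delta=e^{-2\alpha}/|\mathcal U|$. They are also $C$-Lipschitz in the tokens.

### A.1 Convolutions

For a finitely supported $\mu$, write $(\mu\star h)(i)=\sum_k\mu(k)h(i+k)$. The symbol $\nabla^j$ denotes any product of $j$ differences.

We use the following **discrete Taylor formula**. If a signed measure $\mu$ on $\mathcal U$ has zero mass, then $\mu\star h$ is a combination of a fixed finite set of shifted first differences of $h$, with coefficients linear in $\mu$. If its first moment also vanishes, the same holds with second differences. To see this, telescope $h(i+u)-h(i)$ along a lattice path. For the second statement, also telescope each resulting difference back to $i$.

**Lemma 8.** *Let $\nu$ be a convolution of $m\ge0$ probability vectors on $\mathcal U$ with entries at least $\delta$, and let $\beta$ be its mean. Then:*

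*(i) $\|\nabla^j\nu\|_1\le(Cj/(m+1))^{j/2}$ for all $j\ge1$.*

*(ii) $\sum_k|k-\beta|\,|\nabla^j\nu(k)|\le C(m+1)^{(1-j)/2}$ for $j=1,2$.*

*(iii) If $m\ge C$ and $|k-\beta|\le3\sqrt m$, then $\nu(k)\ge cm^{-D/2}$.*

*Proof.* (i) We couple two walks with these steps as in Mineka (1973). While they differ, take the first axis $f$ on which they differ and a vector $e\in\{\pm e_f\}\cap\mathcal U$. Let their steps be $(0,e)$ or $(e,0)$ with probability $\delta$ each, and equal otherwise. Their $\ell^1$ distance $\Delta_s$ is then a lazy simple random walk absorbed at zero. It is a martingale, and the reflection principle gives

$$\mathbb P(\Delta_m>0)\le C\Delta_0/\sqrt{m+1}. \tag{6}$$

This proves the case $j=1$. In general, split the factors into $j$ groups of size at least $\lfloor m/j\rfloor$ and put one difference on each group. Then use $\lfloor m/j\rfloor+1\ge(m+1)/j$.

(ii) The function $(k-\beta)\nu(k)$ is a sum of $m$ convolutions. In each, one factor $p(u)$ of mean $b$ is replaced by $(u-b)p(u)$, which has zero mass. The Taylor formula and (i) give $\|\nabla^j[(k-\beta)\nu]\|_1\le C(m+1)^{(1-j)/2}$. By the product rule, $\nabla^j[(k-\beta)\nu]-(k-\beta)\nabla^j\nu$ consists of shifted differences of $\nu$ of order $j-1$, which obey the same bound.

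(iii) The covariance of $\nu$ is $m\Sigma$ with $cI\preceq\Sigma\preceq CI$. Each factor satisfies $|\hat p(\theta)|\le e^{-c|\theta|^2}$ on $[-\pi,\pi]^D$. The steps are bounded, so the centered characteristic function of $\nu$ at $\theta/\sqrt m$ is $e^{-\theta^T\Sigma\theta/2}+o(1)$, uniformly over the factors and over bounded $\theta$. By Fourier inversion, $m^{D/2}\nu(k)$ differs from the $N(0,\Sigma)$ density at $(k-\beta)/\sqrt m$ by a uniform $o(1)$. ∎

### A.2 Shrinking a Ball

**Lemma 9.** *Let a subset of $\mathbb R^d$ lie in the ball of center $z$ and radius $r$, and let $0<\eta\le1/4$. Call a point $x$ of the set outer if $|x-z|^2\ge(1-\eta)r^2$. If any two outer points are within distance $r$, then the set lies in a ball of squared radius $(1-\eta/16)r^2$.*

*Proof.* Take $z=0$ and $r=1$. If there is no outer point, we are done. Otherwise fix an outer point $y$ and use the center $\eta y/4$. A point that is not outer has squared distance at most $1-\eta+\eta/2+\eta^2/16$ from it. An outer point $x$ has $2\langle x,y\rangle\ge2(1-\eta)-1\ge1/2$, so its squared distance is at most $1-\eta/8+\eta^2/16$. Both bounds are at most $1-\eta/16$. ∎

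### A.3 The Attention Walk

Fix an input, a layer $L$ and a position $i$. Set $Z_0=i$, and for $s<L$ let $Z_{s+1}=Z_s+u$ with probability $A^{L-s-1}_{Z_s}(u)$. By (1), $M_s=x^{L-s}_{Z_s}$ is a martingale. Define

$$V_j^l=\sum_uA_j^l(u)|x^l_{j+u}-x_j^{l+1}|^2,\qquad v_s=V^{L-s-1}_{Z_s},\qquad q_i(m)=\sum_{s<m}\mathbb Ev_s.$$

Martingale increments are orthogonal, so for every $z\in\mathbb R^d$,

$$|x_i^L-z|^2+q_i(m)=\mathbb E|M_m-z|^2. \tag{7}$$

In particular, $q_i(m)\le1$. Write $p_s^y=p_{L-s-1}(\cdot\mid y)$. Every token that can be visited at step $s+1$ is within $\sqrt{v_s/\delta}$ of $M_s$. Hence

$$\|A^{L-s-1}_{Z_s}-p_s^{M_s}\|_1\le C\sqrt{v_s}. \tag{8}$$

Suppose now that the scores are balanced, and put $\beta_m=\sum_{s<m}b_{L-s-1}$. By (8), $Z_m-i-\beta_m$ is a martingale with bounded increments plus a drift of size at most $C\sum_{s<m}\sqrt{v_s}$. Cauchy–Schwarz and $q_i(m)\le1$ give

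$$\mathbb E|Z_m-i-\beta_m|^2\le Cm. \tag{9}$$

## B Deferred Proofs

### B.1 Proof of Theorem 2(a)

We first show that tokens at nearby positions are close if their martingales move little. This yields a Hölder bound, which we then improve to the sharp rate.

**Lemma 10.** *There are constants $\zeta_0,m_0>0$ with the following property. If $m_0\le m\le L$, $|i-i'|\le\sqrt m$ and $q_i(m),q_{i'}(m)\le\zeta^2\le\zeta_0^2$, then $|x_i^L-x_{i'}^L|\le C\zeta$.*

*Proof.* Fix $1\le T\le m$ and a function $\varphi:\mathbb Z^D\to[-1,1]$. Define $\Psi_T^y=\varphi$ and $\Psi_s^y=p_s^y\star\Psi^y_{s+1}$. By balance, $p_s^y-p_s^{y'}$ has zero mass and zero first moment. The Taylor formula gives

$$\|(p_s^y-p_s^{y'})\star h\|_\infty\le C|y-y'|\max\|\nabla^2h\|_\infty. \tag{10}$$

Replace the $T-s$ factors of $\Psi_s^y$ one at a time. By (10) and Lemma 8(i), each replacement costs at most $C|y-y'|/(T-s)$. Therefore

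$$\|\Psi_s^y-\Psi_s^{y'}\|_\infty\le C|y-y'|. \tag{11}$$

Next, split $A^{L-s-1}_{Z_s}-p_s^y$ at $p_s^{M_s}$, and apply (8), (10) and Lemma 8(i). For any $y\in\mathbb B$ determined by $Z_0,\dots,Z_s$, we obtain

$$\Big|\mathbb E\big[\Psi^y_{s+1}(Z_{s+1})\mid Z_0,\dots,Z_s\big]-\Psi_s^y(Z_s)\Big|\le C\sqrt{\frac{v_s}{T-s}}+C\frac{|M_s-y|}{T-s}. \tag{12}$$

Partition $\{0,\dots,T-1\}$ into the intervals $I_k=\{s\ge0:2^k\le T-s<2^{k+1}\}$, and put $Q_{k,T}=\sum_{s\in I_k}\mathbb Ev_s$. If $I_k=\{a,\dots,a'-1\}$, then $|I_k|\le2^k$ and $\mathbb E|M_s-M_a|\le\sqrt{Q_{k,T}}$ for $a\le s\le a'$. Sum (12) over $I_k$ with $y=M_a$, and then change $M_a$ to $M_{a'}$ using (11). This gives

$$\big|\mathbb E\Psi_{a'}^{M_{a'}}(Z_{a'})-\mathbb E\Psi_a^{M_a}(Z_a)\big|\le C\sqrt{Q_{k,T}}.$$

Let $\mu_i$ be the law of $Z_T$. Let $\nu_i$ be the convolution of $p_0^{M_0},\dots,p_{T-1}^{M_0}$, shifted by $i$. Summing over $k$ and maximizing over $\varphi$ gives

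$$\|\mu_i-\nu_i\|_1\le C\sum_{k:\,2^k\le m}\sqrt{Q_{k,T}}.$$

We now choose $T$. Each $s$ belongs to $I_k$ for at most $2^k$ values of $T$. So the average of $Q_{k,T}$ over $T\in(m/2,m]$ is at most $2^{k+1}\zeta^2/m$. By Jensen's inequality, the average of the last bound is at most $C\zeta$. Hence a single $T\in(m/2,m]$ satisfies

$$\|\mu_i-\nu_i\|_1+\|\mu_{i'}-\nu_{i'}\|_1\le C\zeta.$$

By balance, the means of $\nu_i$ and $\nu_{i'}$ differ by $|i-i'|\le\sqrt{2T}$. For large $m_0$, Lemma 8(iii) gives $\sum_j\min(\nu_i(j),\nu_{i'}(j))\ge c$. For small $\zeta_0$, it follows that $\sum_j\min(\mu_i(j),\mu_{i'}(j))\ge c/2$. Finally, (7) gives

$$\frac c2|x_i^L-x_{i'}^L|^2\le2\sum_j\mu_i(j)|x_j^{L-T}-x_i^L|^2+2\sum_j\mu_{i'}(j)|x_j^{L-T}-x_{i'}^L|^2\le4\zeta^2.\qquad∎$$

**Lemma 11.** *There is a constant $\gamma\in(0,1/2]$ with the following property. For all $L\ge1$ and $\rho\ge1$, the tokens of layer $L$ in any cube $o+[-\rho,\rho]^D$, $o\in\mathbb R^D$, lie in a ball of radius $2(\rho/\sqrt L)^\gamma$.*

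*Proof.* We choose a small $\eta$, then a large $\Lambda\ge2D$, and then $\gamma\le1/2$ so small that

$$(\sqrt2\Lambda^2)^{2\gamma}(1-\eta/32)\le1. \tag{13}$$

The requirements on $\eta$ and $\Lambda$ appear below and do not involve $\gamma$.

We use strong induction on $L$. The claim is trivial if $2(\rho/\sqrt L)^\gamma\ge1$, which covers $L=1$. Otherwise $2\Lambda\rho<\sqrt L$, because (13) implies $(2\Lambda)^\gamma\le2$. Set

$$m=\lceil\Lambda^2\rho^2\rceil\le L/2,\qquad t=L-m,\qquad \rho'=\Lambda^2\rho,\qquad r=2(\rho'/\sqrt t)^\gamma\le2.$$

By induction, the tokens of layer $t$ in the cube with center $o'=o+\beta_m$ and half-side $\rho'$ lie within $r$ of some point $z$. If $|j-o'|_\infty=a\rho'$ with $a>1$, the hypothesis for the concentric cube of half-side $a\rho'$ gives $|x_j^t-z|\le2ra^\gamma+r\le3ra$. So for all $j$,

$$|x_j^t-z|^2\le r^2\big(1+9|j-o'|^2/\rho'^2\big).$$

Let $i$ lie in the original cube. By (7) and (9), for large $\Lambda$,

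$$|x_i^L-z|^2+q_i(m)\le r^2(1+C/\Lambda^2)\le r^2(1+\eta/32)=:\tilde r^2.$$

Thus these tokens lie within $\tilde r\le3$ of $z$, and each outer one has $q_i(m)\le\eta\tilde r^2$. Positions in the cube are at most $2\sqrt D\rho\le\sqrt m$ apart, and $m\ge\Lambda^2\ge m_0$. For small $\eta$, Lemma 10 applies with $\zeta=\sqrt\eta\,\tilde r$. It shows that any two outer tokens are within $C\sqrt\eta\,\tilde r\le\tilde r$.

By Lemma 9 and (13), the tokens lie in a ball of squared radius

$$(1-\eta/16)\tilde r^2\le(1-\eta/32)r^2\le4(\rho/\sqrt L)^{2\gamma}.\qquad∎$$

**A recursion for the contrast.** Write $g_l=g(x^l)$. Let $1\le m\le L/2$ and $G=\max_{L-m\le l<L}g_l$. We claim that

$$g_L\le C_1m^{(\gamma-1)/2}L^{-\gamma/2}+C_1\sqrt m\,G^2. \tag{14}$$

Fix $i$ and put $y=x_i^L$. Let $\nu_s$ be the convolution of $p_0^y,\dots,p_{s-1}^y$, which has mean $\beta_s$. Telescoping gives

$$x^L=\nu_m\star x^{L-m}+\sum_{s<m}\nu_s\star R_s,\qquad R_s=x^{L-s}-p_s^y\star x^{L-s-1}.$$

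We apply $\nabla_f$ at $i$ to each term. Let $a$ be a lattice point nearest to $\beta_m$. By Lemma 11,

$$|x^{L-m}_{i+k}-x^{L-m}_{i+a}|\le C(m/L)^{\gamma/2}\big(1+|k-a|/\sqrt m\big).$$

Since $\nabla\nu_m$ has zero mass, Lemma 8(i) and (ii) bound the first term by $Cm^{-1/2}(m/L)^{\gamma/2}$.

For the other terms, abbreviate $x=x^{L-s-1}$ and write

$$R_s(j)=\big((A_j^{L-s-1}-p_s^{x_j})\star x\big)(j)+\big((p_s^{x_j}-p_s^y)\star x\big)(j).$$

The first part is $O(G^2)$, because its measure has zero mass and norm $O(G)$. By the Taylor formula, the second part is a finite sum of terms $\chi(x_j)\nabla h(j)$. Here $h$ is a shifted first difference of $x$, and $\chi$ is $C$-Lipschitz with $\chi(y)=0$. By the product rule, each such term equals $\nabla[\chi(x)h](j)+O(G^2)$.

Since $y=\mathbb Ex_{Z_{s+1}}$, the bound (9) gives

$$|\chi(x_{i+k})h(i+k)|\le CG|x_{i+k}-y|\le CG^2\big(|k-\beta_s|+\sqrt{s+1}\big).$$

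Move both differences onto $\nu_s$. Lemma 8(i) and (ii) then give $|\nabla_f(\nu_s\star R_s)(i)|\le CG^2/\sqrt{s+1}$. Summing over $s$ proves (14).

**The upper bound.** Assume $C_1\ge1$ and put $\theta=(4C_1)^{-2}$. We prove $g_L\le K/\sqrt L$ by induction, for a large constant $K$. Let $m=\lfloor\theta L/K^2\rfloor$. If $m=0$, Lemma 11 gives

$$\sqrt L\,g_L\le4L^{(1-\gamma)/2}\le4(K^2/\theta)^{(1-\gamma)/2}.$$

If $m\ge1$, then $m\ge\theta L/(2K^2)$ and $G^2\le2K^2/L$, so (14) gives

$$\sqrt L\,g_L\le C_1(2K^2/\theta)^{(1-\gamma)/2}+K/2.$$

Since $\gamma>0$, both bounds are at most $K$ when $K$ is large. The bound on $\mathcal{HC}_\kappa$ follows from (3).

**The pass band and the lower bound.** Let $a_L$ be a lattice point nearest to $\beta_L$. Since $x_i^L=\mathbb Ex^0_{Z_L}$, the bound (9) gives $|x_i^L-x^0_{i+a_L}|\le C\sqrt L\,g_0$.

Now take $x_j^0=\cos(\pi j_1/J)\,v$, where $v$ is a unit vector and $J=\lceil2\pi C\sqrt L\rceil$. The error above is at most $1/2$. So two output tokens that are $J$ steps apart differ by at least $1$, and $\mathcal E_L\ge1/J$. ∎

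### B.2 Proof of Theorem 2(b) and Theorem 1

Suppose that the conclusion of Theorem 2(b) fails. The averages $L^{-1}\sum_{l<L}b_l$ are uniformly bounded and Lipschitz. By Arzelà–Ascoli, a subsequence converges uniformly to a function with a nonconstant coordinate $\bar b_f$.

**Choosing the edge.** Subdividing a segment, we find an arbitrarily short segment $x(t)=y+t(y'-y)$, $0\le t\le1$, on which $\bar b_f$ is nonconstant. Let $\ell=|y'-y|$. There is a smooth $\psi\ge0$, compactly supported in $(0,1)$, such that

$$I=\int_0^1\psi'(t)\,\bar b_f(x(t))\,dt\ne0.$$

Otherwise $\bar b_f(x(t))$ would have zero distributional derivative. Reversing the segment and reflecting $\psi$ changes the sign of $I$, so we may assume $I<0$.

Take the input equal to $y$ where $j_f<0$ and to $y'$ where $j_f\ge0$. Then $x_j^l=x(t^l_{j_f})$ for some numbers $t_k^l\in[0,1]$. They obey $t_k^{l+1}=\sum_ua_ut^l_{k+u}$, where $u$ runs over the projection of $\mathcal U$ to axis $f$. The weights $a_u$ are at least $\delta$ and are $C\ell$-Lipschitz in the arguments $t^l_{k+u}$.

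Raising one argument by $\Delta$ raises the output by at least $(\delta-C\ell)\Delta$. We take $\ell\le\delta/C$, so that the rule is monotone. It commutes with translations, so each sequence $t^l$ is nondecreasing. Also, $t^l$ equals $0$ far to the left and $1$ far to the right.

**Measuring its width.** Let $w=\max_{u\in\mathcal U}|u|_\infty$, $o_k=t^l_{k+w}-t^l_{k-w}$ and $d_l=\max_k(t^l_{k+1}-t^l_k)$. Then $\sum_ko_k=2w$, and hence $\sum_ko_k^2\le4w^2d_l$. Put $\Phi_l=\sum_k\psi(t_k^l)$, so that $\Phi_l\ge0=\Phi_0$.

Let $p_u(t)$ be the marginal of $p_l(\cdot\mid x(t))$ on axis $f$, and let $G_u(t)=\int_0^t\psi'p_u$. We have $a_u=p_u(t_k^l)+O(o_k)$, and $\psi'p_u$ is Lipschitz. Therefore

$$\begin{aligned}\psi(t_k^{l+1})-\psi(t_k^l)&=\sum_u\psi'(t_k^l)p_u(t_k^l)(t^l_{k+u}-t_k^l)+O(o_k^2)\\&=\sum_u\big(G_u(t^l_{k+u})-G_u(t_k^l)\big)+O(o_k^2).\end{aligned}$$

The implied constants may depend on $\psi$, but not on $k$ or $l$. Summed over $k$, the main term telescopes to

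$$\sum_uu\,G_u(1)=\int_0^1\psi'(t)\,b_{l,f}(x(t))\,dt.$$

Summing over $l<L$, we obtain along our subsequence

$$0\le\Phi_L\le L\big(I+o(1)\big)+C_\psi\sum_{l<L}d_l.$$

Since $I<0$, the numbers $d_l$ do not tend to zero. As $\mathcal E_l\ge\ell d_l$, the stack is not a low-pass filter. This proves Theorem 2(b).

Theorem 1(a) is a special case of Theorem 2(a). With a shared score, $\mathcal E_L$ is nonincreasing, because the output of the first layer is an admissible input. Theorem 2(b) therefore gives Theorem 1(b). ∎

### B.3 Proof of Theorem 3

**An analytic norm.** Fix an axis $f$. For a bounded scalar or vector function $h$, define

$$\|h\|_\sigma=\sum_{j\ge0}\frac{\sigma^j}{j!}\|\nabla_f^jh\|_\infty.$$

This norm is finite, invariant under shifts and increasing in $\sigma$. The discrete Leibniz rule makes it submultiplicative, including for inner products. It also satisfies $\|h\|_\sigma\le\|h\|_\infty+\sigma\|\nabla_fh\|_\sigma$.

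Let $\nu$ be as in Lemma 8, and let $f'$ be any axis. Expand $(\sigma+\sqrt{m+1})^j$ binomially, and put on $\nu$ as many differences as there are factors $\sqrt{m+1}$. Since $\sum_j(C(j+1))^{(j+1)/2}/j!$ converges, Lemma 8(i) gives

$$\|\nu\star h\|_{\sigma+\sqrt{m+1}}\le C\|h\|_\sigma,\qquad\|\nabla_{f'}(\nu\star h)\|_{\sigma+\sqrt{m+1}}\le\frac{C\|h\|_\sigma}{\sqrt{m+1}}. \tag{15}$$

**The nonlinearity.** Put $p_l=\operatorname{softmax}B_l$, $(D_ux)_i=x_{i+u}-x_i$ and $\xi_u=(x^l)^TW_lD_ux^l$. Then $x^{l+1}=p_l\star x^l+R^l$, where

$$R^l=\sum_up_l(u)\left(\frac{e^{\xi_u}}{\sum_vp_l(v)e^{\xi_v}}-1\right)D_ux^l.$$

Let $\Gamma=\max_{f'}\|\nabla_{f'}x^l\|_\sigma$. If $\sigma\Gamma\le1$, then $\|x^l\|_\sigma\le2$ and $\|\xi_u\|_\sigma\le C\Gamma$. If also $\Gamma\le c_1$ for a small constant $c_1$, we may expand the exponentials and the reciprocal in power series. This gives $\|R^l\|_\sigma\le C\Gamma^2$.

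**The upper bound.** We may assume that $L$ is large, since bounded $L$ is absorbed in $C$. Let $m=\lfloor\theta L\rfloor$ for a small constant $\theta\le1/2$. Put $t=L-m$ and $\Gamma_s=\max_{f'}\|\nabla_{f'}x^{t+s}\|_{\sqrt s}$. Theorem 2 gives $\Gamma_0\le C/\sqrt L$.

Unroll the recursion from layer $t$, and use (15) with $\sqrt s\le\sqrt r+\sqrt{s-r}$. As long as $\Gamma_r\le c_1$ and $\sqrt r\,\Gamma_r\le1$ for all $r<s$, we get

$$\Gamma_s\le\frac{C_2}{\sqrt L}+C_2\sum_{r<s}\frac{\Gamma_r^2}{\sqrt{s-r}},$$

where we take $C_2\ge1$. Choose $\sqrt\theta=1/(8C_2^2)$, and let $L\ge(2C_2/c_1)^2$. Induction then gives $\Gamma_s\le2C_2/\sqrt L$ for all $s\le m$, together with both side conditions. Hence $\|x^L\|_{\sqrt m}\le2$.

Let $X'$ be the part of $X_L$ with $|k_f|\ge\kappa$. By Parseval, $(2\kappa/\pi)^jn^{-1/2}\|X'\|_F\le\|\nabla_f^jx^L\|_\infty$. Multiply by $m^{j/2}/j!$ and sum over $j$ to get

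$$n^{-1/2}\|X'\|_F\le2e^{-2\kappa\sqrt m/\pi}.$$

Summing over the axes proves the bound.

**Optimality.** Take $\mathcal U=\{-1,0,1\}$, $S(x,y,u)=2x_1y_2$, and tokens $(1,t_k)/\sqrt2$. The update is

$$t_k'=\frac{\sum_ue^{t_{k+u}}t_{k+u}}{\sum_ue^{t_{k+u}}}.$$

Its partial derivatives $A_k(u)(1+t_{k+u}-t_k')$ sum to one. They are nonnegative when all values lie in $[\frac12\log\frac12,\frac12\log\frac32]$, an interval of length less than one. The update preserves this range, and is nonexpansive there in the supremum norm.

The function $\phi(z,\tau)=\frac12\log(1+\frac12e^{-\tau}\cos z)$ takes values in that interval and solves $\phi_\tau=\phi_{zz}+2\phi_z^2$. Let $h=2\pi/N$. The update equals the mean of the three values plus their variance, up to a cubic error. It therefore sends $\phi(kh,\tau)$ to

$$\phi+\tfrac{h^2}3(\phi_{zz}+2\phi_z^2)+O(h^3)=\phi(kh,\tau+h^2/3)+O(h^3).$$

Start from $t_k^0=\phi(kh,0)$ and take $L=N^2$. By nonexpansiveness, $t_k^L=\phi(kh,4\pi^2/3)+O(1/N)$.

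Define $\varrho\in(0,1)$ by $2\varrho/(1+\varrho^2)=\frac12e^{-4\pi^2/3}$. The $j$-th Fourier coefficient of $\phi(\cdot,4\pi^2/3)$ has modulus $\varrho^j/(2j)$. Fix $j\ge1$ and set $\kappa=2\pi j/N$, so that $\kappa\sqrt L=2\pi j$. For large $N$, we obtain

$$n^{-1/2}\|\mathcal{HC}_\kappa[X_L]\|_F\ge\varrho^j/(3j).$$

This decays only exponentially in $\kappa\sqrt L$. ∎

## C Extension to Full Blocks: Proof of Theorem 4

In this appendix, constants may also depend on $\lambda$.

**Reduction to gain one.** The claim is trivial for $\varepsilon>1$. For $0<\varepsilon\le1$, keep only the last $m=\min(L,\lfloor1/\varepsilon\rfloor)$ blocks. Divide the tokens after $s$ of these blocks by $(1+\varepsilon)^s\le e$. The rescaled blocks have gain one. Their scores satisfy (2) with $e\alpha$, after we extend them to $\mathbb B$ by radial projection. So it suffices to prove $g_L\le C/\sqrt L$ when $\varepsilon=0$.

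**The walk.** Each head has a profile $p^h$ that does not depend on content. At a given layer, set

$$\bar A_j=\lambda_0\mathbf 1_{\{0\}}+\sum_{h\ge1}\lambda_hA_j^h,\qquad p=\lambda_0\mathbf 1_{\{0\}}+\sum_{h\ge1}\lambda_hp^h,\qquad V_j=\sum_{h\ge1}\lambda_h\sum_uA_j^h(u)|x_{j+u}-y_j^h|^2.$$

Since $\lambda_0\le\lambda<1$, the tokens in the window of $j$ have diameter at most $C\sqrt{V_j}$. Hence $\|A_j^h-p^h\|_1\le C\sqrt{V_j}$.

Let the attention walk use $\bar A$. Given $z_{L-m}$, define $z_{l+1}=F_l(z_l,\dots,z_l)$. By (5) and Jensen's inequality,

$$|x_j^{l+1}-z_{l+1}|^2+V_j^l\le\sum_u\bar A_j^l(u)|x^l_{j+u}-z_l|^2.$$

Iterating gives the following substitute for (7):

$$|x_i^L-z_L|^2+q_i(m)\le\mathbb E|x^{L-m}_{Z_m}-z_{L-m}|^2. \tag{16}$$

Thus $q_i(m)\le1$, and (9) holds with $\beta_m$ the sum of the means of the kernels $p$.

Let $Y$ be the walk from $i$ that uses $p$ in place of $\bar A$. Since $p\ge(1-\lambda)\delta$, we have

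$$\mathrm{KL}(\bar A_j\|p)\le\sum_u\frac{(\bar A_j(u)-p(u))^2}{p(u)}\le CV_j.$$

By the chain rule and Pinsker's inequality, the laws of $(Z_s)_{s\le m}$ and $(Y_s)_{s\le m}$ are within $C\sqrt{q_i(m)}$ in total variation.

**The coupling.** Couple the walks $Y$ and $Y'$ from $i$ and $i'$ as follows. Both choose the same index $h$, with probability $\lambda_h$. They stay in place if $h=0$, and otherwise use the coupling of Lemma 8 for $p^h$. By reducing the probability of unequal steps, we arrange that their distance $\Delta_s$ moves by $\pm1$ with probability $(1-\lambda)\delta$ each until absorption. So (6) holds.

We have $|y_j^h-(p^h\star x)(j)|\le CV_j$. Hence (5) bounds $|x_j^{l+1}-x_{j'}^{l+1}|$ by the expected distance between the tokens after one coupled step, plus $C(V_j^l+V_{j'}^l)$. Put $E_s=V^{L-s-1}_{Y_s}+V^{L-s-1}_{Y'_s}$. For every stopping time $\tau\le m$,

$$|x_i^L-x_{i'}^L|\le\mathbb E\big|x^{L-\tau}_{Y_\tau}-x^{L-\tau}_{Y'_\tau}\big|+C\,\mathbb E\sum_{s<\tau}E_s. \tag{17}$$

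**The Hölder bound.** We repeat the induction of Lemma 11, using (16) with $z_t=z$. The center at layer $L$ is now $z_L$. Only the appeal to Lemma 10 needs a replacement.

Let $i\ne i'$ carry outer tokens. Then $q_i(m),q_{i'}(m)\le\zeta^2$, where $\zeta=\sqrt\eta\,\tilde r\le1$. Let $\tau$ be the first $s<m$ at which the walks have met or $\sum_{s'\le s}E_{s'}>2\zeta$, and let $\tau=m$ if there is none. Since $E_0\le2\zeta^2$, we have $\tau\ge1$.

By Markov's inequality, the variances along each attention walk sum to more than $\zeta$ with probability at most $\zeta$. By the total variation bound, the corresponding probability for $Y$ or $Y'$ is at most $C\zeta$. Together with (6), this gives

$$\mathbb P(\Delta_\tau>0)\le C(\Lambda^{-1}+\zeta).$$

The induction hypothesis at layer $L-\tau\in[t,L-1]$ bounds the token distance in (17) by $2r(\Delta_\tau/\rho')^\gamma$. Also, $\mathbb E\Delta_\tau=\Delta_0\le\rho'$ and $2\gamma\le1$. Cauchy–Schwarz and Jensen's inequality give

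$$|x_i^L-x_{i'}^L|\le Cr(\Lambda^{-1}+\zeta)^{1/2}+C\zeta\le\tilde r$$

for small $\eta$ and large $\Lambda$. This is what the induction requires, so Lemma 11 holds for these blocks.

**The sharp rate.** For adjacent $i,i'$ and $1\le m\le L/2$, use (17) with $\tau$ the minimum of $m$ and the meeting time. With $G$ as in (14),

$$g_L\le CL^{-\gamma/2}\,\mathbb E\Delta_m^\gamma+CG^2\sum_{s<m}\mathbb P(\Delta_s>0).$$

Since $\mathbb E\Delta_m=1$, Hölder's inequality gives $\mathbb E\Delta_m^\gamma\le\mathbb P(\Delta_m>0)^{1-\gamma}$. By (6), we recover (14). The induction in Appendix B.1 then gives $g_L\le C/\sqrt L$.

**Optimality.** Theorem 2 shows that the term $L^{-1/2}$ is needed. For the other term, take one head with zero score and the wave $x_j=e^{\mathrm i\kappa j_1}\in\mathbb C$. Attention multiplies it by $\hat p=|\mathcal U|^{-1}\sum_ue^{\mathrm i\kappa u_1}$, and $|\hat p|\ge1-C\kappa^2$. For $\kappa=c\sqrt\varepsilon$, the map $F(x,y)=y/\hat p$ has gain at most $1+\varepsilon$. The block fixes the wave, whose contrast is at least $2\kappa/\pi$. ∎

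## D Deferred Proofs for Section 3

**Proof of Corollary 5.** Every RoPE score satisfies (2) with $\alpha=\|W_Q\|_2\|W_K\|_2$, so Theorem 1 applies. The centroid $b(0)$ is the mean of $\mathcal U$. Its first coordinate is smaller than $u^*=\max_{u\in\mathcal U}u_1$.

Fix a nonzero $x\in\mathbb B$. Choose weights such that $W_Kx=(1,0)$ and $W_Qx=a(\cos u^*,\sin u^*)$, both in the first plane. Then $S(x,x,u)=a\cos(u_1-u^*)$, which is maximal over integers only at $u_1=u^*$. As $a\to\infty$, the first coordinate of $b(x)$ tends to $u^*$. So the first coordinate of $b(x)-b(0)$ is a real-analytic function of $(W_Q,W_K)$ that is not identically zero. Its zero set has measure zero.

If $W_Q=W_K$, then $S(x,x,u)$ is even in $u$. On a symmetric window, this gives $b\equiv0$. ∎

**Proof of Proposition 6.** Use tokens $(1,t_k)/\sqrt2$ for $-N/2\le k<N/2$, and set

$$W_Ky=(\sqrt2\,y_1,\,0),\qquad W_Qx=(0,\,3\sqrt2\,x_2/\sin1).$$

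The product of the norms is $6/\sin1<8$. The score at offset $u\in\{-1,0,1\}$ is $3t_ku$.

Start with $t_k=1$ for $k\ge0$ and $t_k=-1$ for $k<0$. The symmetry $t_{-1-k}=-t_k$ is preserved. Put $h_{-1}=2$, and $h_k=4^{-k-1}$ for $k\ge0$. We show by induction that, for $l\le2^{N-2}$,

$$1-t_k^l\le h_k+l\,2^{-N}\qquad(-1\le k<N/2). \tag{18}$$

This holds for $l=0$, and it always holds for $k=-1$. If it holds at layer $l$, then $t_k^l\ge1/2$ for all $k\ge0$. For $0\le k<N/2-1$, we then have $A_k(-1)\le e^{-3}A_k(1)$, and so

$$\sum_uA_k(u)(h_{k+u}-h_k)\le\big(7e^{-3}-\tfrac34\big)A_k(1)h_k\le0.$$

At $k=N/2-1$, the same sum is at most $3e^{-3/2}\,2^{-N}\le2^{-N}$. This proves (18) at layer $l+1$. Hence $t_k^l\ge1/2$ on the right half and $t_k^l\le-1/2$ on the left half, for all $l\le2^{N-2}$. ∎

**Proof of Corollary 7.** Theorem 4 concerns a single trajectory. Along it, $\bar x$ and $\bar y$ are fixed vectors at each layer. Either remedy is therefore an affine map of $y_i$ with Lipschitz constant at most $1+\varepsilon$, and projection onto $\mathbb B$ does not increase this constant. Theorem 4 gives the upper bound.

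For the lower bound, let $\varepsilon>0$. Use the zero score and the wave from Appendix C, with $\kappa=2\pi/N$ and $N=\lceil C/\sqrt\varepsilon\rceil$. Then $\bar x=\bar y=0$. Set $\omega_l$, or both entries of $t_l$, to $1/|\hat p|-1$, which lies in $[0,\varepsilon]$ when $C$ is large. Each layer multiplies the wave by a number of modulus one, so its contrast stays at least $2\kappa/\pi\ge c\sqrt\varepsilon$. ∎
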